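# The Limits of Constraint Tracking for Stochastic Switching in Functionally Constrained Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic switching methods use noisy constraint values to choose between an objective step and a constraint step. After $K$ rounds with fixed batches, Upadhyay et al. (2026) obtain convex rates $K^{-1/4}$ with a momentum estimator and $K^{-1/3}$ with STORM. For weakly convex objectives they obtain stationarity rates $K^{-1/8}$ and $K^{-1/6}$. We prove that all four exponents are tight.

The STORM exponents also bind every other estimator built from the same client reports. In the convex case, no switching rule selects an iterate with error below order $K^{-1/3}$. In the weakly convex case, a method whose steps depend only on those reports needs $\widetilde\Omega(\epsilon^{-6})$ constraint samples for its iterates to be $\epsilon$-stationary on average, even with adaptive step sizes and batch sizes.

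One guarantee can be improved. With random thresholds and a running mean, the averaged iterate of momentum switching reaches the optimal convex rate $K^{-1/2}$. STORM stays at $K^{-1/3}$ under every such schedule.

## 1 Introduction

Federated models often have to meet a fairness or safety requirement that no single client can evaluate. This leads to the problem

$$
\min_{w\in\mathcal X}\ F(w):=\frac1n\sum_{i=1}^n f_i(w)\quad\text{s.t.}\quad G(w):=\frac1n\sum_{i=1}^n g_i(w)\le0. \tag{1}
$$

A switching method (Polyak, 1967; Lan and Zhou, 2020) descends on $F$ when an estimate of $G$ is below a threshold, and on $G$ otherwise. Luo et al. (2026) and Upadhyay et al. (2026) build this estimate recursively. They reach sample complexity $\widetilde{\mathcal O}(\epsilon^{-3})$ for convex objectives, and the latter reach $\widetilde{\mathcal O}(\epsilon^{-6})$ for weakly convex ones. Single-loop penalty methods also stop at $\epsilon^{-6}$ (Liu and Xu, 2025; Yang et al., 2026). The applicable lower bounds are only $\epsilon^{-2}$ and $\epsilon^{-4}$ (Nemirovski and Yudin, 1983; Li and Pan, 2026).

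**Why a lower bound is difficult.** An inaccurate estimator need not produce an inaccurate solution. The switch feeds back into the iterate, and averaging can cancel errors. One of our results exploits this cancellation. A lower bound must therefore follow the whole feedback loop.

**Switching as control through a noisy channel.** When $F$ is weakly convex, a KKT point can be an unstable equilibrium of the iteration with a fixed multiplier. Staying near it requires a steady supply of information. We construct a problem on which a method needs about $\epsilon^{-2}$ bits in total, while each constraint sample supplies about $\epsilon^4$ bits.

**Contributions.** We settle the following questions.

**Q1. Can better tuning improve the known rates?** Constant parameters cannot. The rates of direct, momentum and STORM switching are tight for both classes of objectives (Theorems 1 and 5).

**Q2. Can a better estimator improve on STORM?** Not for a single iterate of a convex problem (Theorem 3), and not for stationarity (Theorem 4). The second bound also covers the updates of the single-loop penalty methods.

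**Q3. Is the STORM correction always useful?** No. Once schedules are allowed, momentum is optimal for the averaged iterate and STORM is not (Theorems 1 and 2).

With the upper bounds of Upadhyay et al. (2026), this determines the following worst-case rates, up to logarithms, for fixed batches under Slater's condition.

| Criterion | Direct | Momentum (constant parameters) | STORM | Best switching rule |
|---|---|---|---|---|
| Convex, averaged iterate | $1$ | $K^{-1/4}$ | $K^{-1/3}$ | $K^{-1/2}$ |
| Convex, random objective-round iterate | $1$ | $K^{-1/4}$ | $K^{-1/3}$ | $K^{-1/3}$ |
| Weakly convex, stationarity | $1$ | $K^{-1/8}$ | $K^{-1/6}$ | $K^{-1/6}$ |

## 2 Problem Setup and Preliminaries

**Notation.** Let $F^\star=F(w^\star)$ be the optimal value of (1), and let $\Pi$ denote Euclidean projection. For a fixed $\widehat\rho>2$, let $\widehat w(w)$ minimize $F+\frac{\widehat\rho}{2}\|\cdot-w\|^2$ over $\{w'\in\mathcal X:G(w')\le0\}$. The two error measures are

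$$
\operatorname{gap}(w):=\max\{F(w)-F^\star,\ G(w)\},\qquad \operatorname{stat}(w):=\|w-\widehat w(w)\|.
$$

Positive constants $c,C$ depend at most on $\widehat\rho$ and are not optimized. We say that $X$ has scale $s$ if $\mathbb E\exp(\|X\|^2/s^2)\le2$.

**Communication protocol.** In round $k=0,\dots,K-1$, sampled clients draw $b_k\ge1$ fresh samples $\xi$ in total. For each sample they *report* $g_i(w_k,\xi)$ and, if $k\ge1$, $g_i(w_{k-1},\xi)$. The two averages are $\widehat G_k$ and $\widehat G_k^-$. An independent uniform cohort then supplies stochastic subgradients, and

$$
w_{k+1}=\Pi_{\mathcal X}\bigl(w_k-\eta_k\nabla f(w_k;\zeta_k)-\gamma_k\nabla g(w_k;\zeta_k)\bigr). \tag{2}
$$

A method is **report-driven** if $b_k$ and $\eta_k,\gamma_k\ge0$ are measurable functions of the reports received so far and an independent random seed. Its budget is $\sum_kb_k\le S$.

A **switching method** is a report-driven method with $\eta_k=\eta I_k$ and $\gamma_k=\eta(1-I_k)$, where $\eta>0$ is fixed and $I_k\in\{0,1\}$. Given a window $\mathcal K=\{k_0,\dots,K-1\}$, put $\mathcal A=\{k\in\mathcal K:I_k=1\}$ and $\bar w=|\mathcal A|^{-1}\sum_{k\in\mathcal A}w_k$. Errors are infinite if $\mathcal A$ is empty.

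**Constraint estimators.** The three methods of Upadhyay et al. (2026) use $I_k=\mathbf 1\{Z_k\le\theta_k\}$, with $Z_0=\widehat G_0$ and

$$
Z_k=\begin{cases}\widehat G_k&\text{(direct)},\\ (1-\alpha_k)Z_{k-1}+\alpha_k\widehat G_k&\text{(momentum)},\\ \widehat G_k+(1-\alpha_k)(Z_{k-1}-\widehat G_k^-)&\text{(STORM)}.\end{cases}
$$

They take constant $\alpha\in(0,1]$, $\theta>0$ and $b$. A *schedule* is any sequence $(\alpha_k,\theta_k,b_k)$ with $\alpha_k\in[0,1]$, deterministic or drawn independently of the data. For example, SPIDER with restarts is STORM with $\alpha_k\in\{0,1\}$.

We use the assumptions of that paper in the following form.

**Assumption 1 (Functions).** The set $\mathcal X$ is compact and convex with diameter at most $D$. Near $\mathcal X$, all $f_i,g_i$ are $L$-Lipschitz, and $f_i+\frac\rho2\|\cdot\|^2$ and $g_i$ are convex. Some $w_{\rm feas}\in\operatorname{relint}\mathcal X$ has $G(w_{\rm feas})\le-\sigma_{\rm s}<0$.

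**Assumption 2 (Noise).** The value and subgradient oracles are unbiased, with errors of scale $\sigma_{\rm val}$ and $\sigma_{\rm g}$. The error of $g_i(w,\xi)-g_i(w',\xi)$ has scale $\sigma_\Delta\|w-w'\|$. Given the past, $\widehat G_k-G(w_k)$ is sub-Gaussian with variance proxy $V>0$, which includes client sampling.

An instance, including its starting point, is **admissible** if the clients are identical, $\rho\le2$, $\sigma_{\rm s}=3/4$, and the other constants are at most $20$. Because the clients are identical, our lower bounds hold at every participation level. We state them for one subgradient sample per round.

## 3 Limits of Stochastic Switching: Main Results

### 3.1 Convex Objectives

**Theorem 1 (The three estimators).** Take any $\eta>0$, any $k_0\le K/2$, and thresholds $\theta_k\ge-1/2$. Consider one of the following methods.

1. **Direct**, with fixed batch $b$ and any threshold schedule. Set $\delta_\star=b^{-1/2}$.
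2. **Momentum**, with any constant $\alpha,\theta,b$. Set $\delta_\star=S^{-1/4}$.
3. **STORM**, with any schedule. Set $\delta_\star=S^{-1/3}$.

There is a convex admissible instance on which $\operatorname{gap}(\bar w)\ge c\,\delta_\star$ with probability at least $1/8$.

The condition on $\theta_k$ permits conservative thresholds down to two thirds of the Slater margin. The restriction to constant parameters in part 2 is necessary.

**Theorem 2 (Random thresholds).** Let Assumptions 1 and 2 hold with $\rho=0$, allowing heterogeneous clients and partial participation. Run momentum switching with fixed batches, $k_0=0$, and

$$
\eta=\frac{D}{(L+\sigma_{\rm g})\sqrt K},\qquad\alpha_k=\frac1{k+1},\qquad\theta_k=\frac{\sqrt{VK}\,U_k}{k+1},
$$

where the $U_k$ are independent and uniform on $[0,1]$. Let $\Lambda=D(L+\sigma_{\rm g})+\sqrt V+\max_{\mathcal X}|G|$ and $\beta\in(0,1)$. If $K\ge C\Lambda^2\sigma_{\rm s}^{-2}\log(2/\beta)$, then with probability at least $1-\beta$,

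$$
\operatorname{gap}(\bar w)\le C\Bigl(1+\frac{LD}{\sigma_{\rm s}}\Bigr)\Lambda\sqrt{\frac{\log(2/\beta)}K}.
$$

The rate $K^{-1/2}$ is optimal, and it is known for primal–dual methods (Yu et al., 2017). Here a change of schedule gives it to momentum switching, whereas no schedule gives it to STORM. Momentum accumulates past violations, which lets it act as a multiplier. The STORM correction removes that accumulation.

The gain comes from averaging, as the next result shows.

**Theorem 3 (Single iterates, every switching rule).** Let $S$ be large enough. Take any switching method with a fixed batch size, and any index $\tau$ selected from all the reports and the seed. There is a convex admissible instance on which $\operatorname{gap}(w_\tau)\ge cS^{-1/3}$ with probability at least $1/2$.

STORM attains this rate. With $\epsilon=\widetilde{\mathcal O}(K^{-1/3})$, Upadhyay et al. (2026) show that $G(w_k)\le\epsilon$ on $\mathcal A$ and that $F(w_k)-F^\star$ averages to at most $\epsilon$ there. Slater's condition gives $F(w_k)-F^\star\ge-LD\epsilon/\sigma_{\rm s}$ on $\mathcal A$. A uniform $\tau\in\mathcal A$ therefore has mean gap $\mathcal O(\epsilon)$.

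### 3.2 Weakly Convex Objectives

Our main result uses one instance for all methods, so it holds even if the method knows the instance.

**Theorem 4 (Stationarity, every report-driven method).** For every large enough $S$, there is an admissible instance of dimension $\mathcal O(S^{1/3})$ with the following property. For every report-driven method with $\eta_k,\gamma_k\le1$, with probability at least $9/10$,

$$
\sum_{k\ge k_0}\eta_k\operatorname{stat}(w_k)\ \ge\ \frac{c\,S^{-1/6}}{\log S}\sum_{k\ge k_0}\eta_k
$$

simultaneously for all $k_0$ such that $\sum_{k<k_0}\eta_k\le\frac12\sum_k\eta_k$.

For a switching method, these weights give the average over $\mathcal A$.

**Theorem 5 (The three estimators).** In each case of Theorem 1, there is an admissible instance on which $|\mathcal A|^{-1}\sum_{k\in\mathcal A}\operatorname{stat}(w_k)\ge c\sqrt{\delta_\star}$ with probability at least $1/8$.

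**Oracle-complexity comparison.** Theorem 4 matches the $\widetilde{\mathcal O}(K^{-1/6})$ guarantee of Upadhyay et al. (2026), so the complexity of report-driven methods is $\widetilde\Theta(\epsilon^{-6})$.

Their burn-in $k_0=o(K)$ meets our window condition with high probability. In their analysis, constraint rounds in the window have $G(w_k)>0$. The projected-step inequality with comparator $w_{\rm feas}$ then gives $\sigma_{\rm s}|\mathcal K\setminus\mathcal A|-LD|\mathcal A|\le o(K)$, so $|\mathcal A|=\Omega(K)$.

## 4 Conclusion

Among rules that read the constraint reports, STORM has the optimal exponents for single iterates and for stationarity. For the averaged iterate of a convex problem, scheduled momentum is strictly faster.

These lower bounds concern the recursion (2), and are not lower bounds for all first-order algorithms. They do not cover methods that choose steps by inspecting iterates or gradients, add proximal terms, or reuse a sample at nonconsecutive iterates. Theorem 4 concerns the step-weighted proximal distance, rather than the last iterate or weaker KKT residuals. We do not determine the dependence on compression.

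## A Proofs

### A.1 Proof Preliminaries

All hard domains are boxes, so projection acts coordinatewise. Throughout, $0<\epsilon\le1$.

**The chain.** For $d=\lfloor\epsilon^{-2}\rfloor$ and $z\in[0,\epsilon]^d$, let

$$
H(z)=\sum_{j=1}^d z_j\bigl(\epsilon/2-z_{j-1}\bigr),\qquad z_0:=\epsilon,\quad z_{d+1}:=0.
$$

Then $\partial_jH=\epsilon/2-z_{j-1}-z_{j+1}$. Hence $|\partial_jH|\le3\epsilon/2$, $\|\nabla H\|\le3/2$, and $H$ is $2$-weakly convex.

**Family I.** Let $x$ range over a subinterval of $[-1,1]$ containing $0$, and let $y\in[0,1]$ and $u\in[-1,1]$. Put

$$
F=\phi(x)+10y+|u|,\qquad G=\epsilon x-y+|u|,\qquad g(w,\xi)=G(w)+\xi^0+\xi^1u.
$$

Here $\phi(0)=0$, $-9\epsilon\le\phi'\le-\epsilon$, and $\xi^0,\xi^1$ are independent standard Gaussians. We may add $H(z)$ to $F$. Subgradients are exact unless stated otherwise, and the selected subgradient of $|u|$ at zero is $1$.

We start at $y=u=0$. Under any switching method with $\eta\le1$, the coordinate $u_k$ alternates between $0$ and $-\eta$. This movement keeps same-sample differences noisy.

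**Family II.** Let $x\in[0,\epsilon]$ and

$$
F=\max\{|y|-\epsilon x,\ \epsilon x/10\}.
$$

Either $y\in[0,1]$ and $G=-y$, or $y\in[-2\epsilon^2,2\epsilon^2]$ and $G\equiv-1$. There is no noise, and every point is feasible.

The instances used below are admissible by inspection. Where $G$ is not constant, a point with $y=0.9$ and small $x,u$ gives the Slater margin.

**Lemma 1 (Geometry).** In both families, $\operatorname{stat}(w)\ge c\min\{|x|,\epsilon\}$. In Family II, and in Family I with linear $\phi$ and no chain, $\operatorname{gap}(w)\ge\epsilon|x|/11$.

*Proof.* If $v$ is a feasible direction at $\widehat w=\widehat w(w)$, optimality of $\widehat w$ gives

$$
\widehat\rho\,\|v\|\operatorname{stat}(w)\ge-F'(\widehat w;v). \tag{3}
$$

If $\widehat x=0$, then $\operatorname{stat}(w)\ge|x|$. Otherwise, the following feasible direction has norm at most $\sqrt5$ and $F'(\widehat w;v)\le-\epsilon/10$.

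- In Family I with $\widehat x>0$, feasibility forces $\widehat y>0$. Take $(v_x,v_y)=(-1,-\epsilon)$.
- In Family I with $\widehat x<0$, take $(v_x,v_u)=(1,-\epsilon\operatorname{sign}\widehat u)$ if $\widehat u\ne0$. If $\widehat u=0$, the constraint is slack, and we take $v_x=1$.
- In Family II, take $(v_x,v_y)=(-1,-2\epsilon\operatorname{sign}\widehat y)$ if $\widehat y\ne0$, and $(-1,0)$ otherwise.

For the gap in Family I, note that $F\ge\epsilon|x|$ when $x\le0$, and $F+10G\ge\epsilon x$ when $x\ge0$. Thus $F^\star=0$ and the claim follows. In Family II, $F^\star=0$ and $F\ge\epsilon x/10$. ∎

**Lemma 2 (The chain is slow).** Suppose $F$ depends on $z$ only through the summand $H(z)$, $G$ does not depend on $z$, and $z$ starts at $0$. If $\sum_k\eta_k\le1/(6\epsilon^2)$, then every iterate has $\operatorname{stat}(w_k)\ge c\epsilon$.

*Proof.* All coordinates after the $j$th remain zero up to and including the first round with $z_j>\epsilon/2$. From that round, $z_{j+1}$ needs objective steps of total size more than $1/3$ to exceed $\epsilon/2$. Since $\sum_k\eta_k\le d/3$, every iterate has $z_d\le\epsilon/2$.

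If $\widehat z_d\ge3\epsilon/4$, then $\operatorname{stat}\ge\epsilon/4$. Otherwise, let $j$ be the first index with $\widehat z_j<3\epsilon/4$. Then $\partial_jH(\widehat z)\le-\epsilon/4$, and (3) applies to the $j$th coordinate direction. ∎

**Lemma 3 (Extreme step sizes).** Let $0<\delta\le1/240$, and suppose a switching method violates

$$
\frac1{6K\delta}\le\eta<4\delta. \tag{4}
$$

On some convex admissible instance, every convex combination of its iterates has gap at least $c\delta$. On some admissible instance, every iterate has $\operatorname{stat}\ge c\sqrt\delta$.

*Proof.* Take $G\equiv-1$ and $\epsilon=\sqrt\delta$. If $\eta K\delta<1/6$, use $F=\delta x$ on $[0,1]$ with $x_0=1$ for the first claim, and Lemma 2 with $F=H$ for the second.

If $\eta\ge4\delta$, use Family II from $(x,y)=(\epsilon,2\delta)$. An objective step sends $y$ to the opposite endpoint and leaves $x=\epsilon$. A constraint step does nothing. Lemma 1 gives both claims. ∎

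### A.2 The Three Estimators: Theorems 1 and 5

Put $\delta=c_0\delta_\star$ for a small absolute constant $c_0\le1/240$. Let $\epsilon=\sqrt\delta$ and $N=|\mathcal K|\ge K/2$. By Lemma 3 we may assume (4). In particular,

$$
\eta<1/60,\qquad 1/\eta\le N/20,\qquad K>1/(24c_0^2).
$$

Every instance in this subsection is convex and has $x\in[0,\epsilon]$. By Lemma 1, both theorems follow once the average $\bar x$ over $\mathcal A$ is at least $c\epsilon$.

**Lemma 4 (Drift).** Suppose $x_{k+1}=\Pi_{[0,\epsilon]}(x_k+\eta\epsilon v_k)$ with $v_k\le9I_k$. If $\sum_{k\in\mathcal K}v_k\ge N/10$, then $\bar x\ge\epsilon/360$.

*Proof.* We claim that

$$
v_k\le\frac{x_{k+1}-x_k}{\eta\epsilon}+\frac{18I_kx_k}{\epsilon}.
$$

If the step does not pass the upper endpoint, the first term suffices. If it does, then $I_k=1$ and $x_{k+1}\ge x_k\ge\epsilon/2$, so the second term suffices. Summing gives $N/10\le N/20+18\epsilon^{-1}\sum_{\mathcal A}x_k$, and $|\mathcal A|\le N$. ∎

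Let **instance A** be Family I with $\phi=-9\epsilon x$ and $x\in[0,\epsilon]$, started at the origin. On it, $v_k=10I_k-1$ and $G(w_k)\le\delta+\eta\le5\delta$. By Lemma 4, it suffices on instance A to prove $|\mathcal A|\ge N/8$.

**Lemma 5 (Noise forces objective rounds).** Suppose $Z_k\le5\delta+e_k$, where $(e_k)$ is a centered Gaussian vector with

$$
\sum_{k\in\mathcal K}\mathbb P(|e_k|\le9\delta)\le N/32. \tag{5}
$$

If the thresholds are deterministic and at least $N/2$ rounds of $\mathcal K$ have $\theta_k\ge-4\delta$, then $|\mathcal A|\ge N/8$ with probability at least $1/4$.

*Proof.* By symmetry, with probability at least $1/2$, at least $N/4$ of those rounds have $e_k\le0$. By Markov's inequality, with probability at least $3/4$, at most $N/8$ rounds have $|e_k|\le9\delta$. Any round with $\theta_k\ge-4\delta$ and $e_k<-9\delta$ is an objective round. ∎

#### A.2.1 Direct and STORM switching

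Condition on the schedule. One of the two cases below has probability at least $1/2$, and we choose the instance for that case. This accounts for the final probability $1/8$.

**At least half of the window has $\theta_k\ge-4\delta$.** Use instance A. Writing bars for batch averages, the error $e_k=Z_k-G(w_k)$ satisfies

$$
e_k=(1-\alpha_k)e_{k-1}+\alpha_k\bar\xi_k^0+\bigl(u_k-(1-\alpha_k)u_{k-1}\bigr)\bar\xi_k^1.
$$

Since $u_k$ is deterministic, $(e_k)$ is a centered Gaussian vector. With $P_k=1/\operatorname{Var}e_k$, we have $\mathbb P(|e_k|\le9\delta)\le9\delta\sqrt{P_k}$. Direct switching has $\alpha_k=1$ and $P_k\le b$, so (5) holds for small $c_0$.

For STORM, $P_0=b_0$ and

$$
P_k^{-1}\ge(1-\alpha_k)^2\bigl(P_{k-1}^{-1}+\eta^2/b_k\bigr)+\alpha_k^2/b_k.
$$

Minimizing the right side over $\alpha_k$ gives

$$
P_k\le b_k+P_{k-1}-\frac{\eta^2P_{k-1}^2}{b_k+\eta^2P_{k-1}}.
$$

The fractions therefore sum to at most $S$. For $\Sigma=\sum_{k\le K-2}P_k$, Cauchy–Schwarz yields $\eta^2\Sigma^2\le S(S+\eta^2\Sigma)$, so $\Sigma\le S/\eta+S\le2S/\eta$. By Cauchy–Schwarz and (4), the left side of (5) is at most

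$$
1+9\delta\sqrt{2KS/\eta}\le1+9K\sqrt{12S\delta^3}\le1+32c_0^{3/2}K.
$$

This is at most $N/32$ for small $c_0$, and Lemma 5 applies.

**More than half of the window has $\theta_k<-4\delta$.** Use Family II with $G=-y$, started at the origin. Then $Z_k=-y_k$. Call an objective round *rising* if it uses the first branch of $F$. There are three kinds of rounds.

- A rising round has $v_k=1$ and lowers $y$ by at most $\eta$.
- Any other objective round has $v_k=-1/10$ and leaves $y$ unchanged.
- A constraint round has $v_k=0$ and $y_k<-\theta_k\le1/2$, so it raises $y$ by exactly $\eta$.

We select the second branch at ties. If the window has $M$ rising rounds, it has at most $M+1/\eta$ constraint rounds. An objective round with $\theta_k<-4\delta$ has $y_k>4\delta$ and is rising. Hence $N/2\le2M+N/20$, so $M\ge N/5$. Thus $\sum_{\mathcal K}v_k\ge N/10$, and Lemma 4 applies. ∎

#### A.2.2 Momentum switching

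Put $\sigma=b^{-1/2}$ and $\Gamma=(\eta\sigma^2)^{1/3}$. Let $\kappa$ be a small absolute constant, and take $c_0=\kappa^2$. From (4), $\Gamma^3\ge1/(6S\delta)=\delta^3/(6c_0^4)$. Consequently,

$$
\delta\le\kappa^2\Gamma,\qquad\eta\le\Gamma\le\min\{\sigma,1/3\}. \tag{6}
$$

**Case 1: $\theta>5\delta$.** On instance A without noise, every round is an objective round.

**Case 2: $\theta<-4\delta$.** Use Family II with $G=-y$, started at $(x_0,y_0)=(\epsilon,-\theta)$. We show that every objective round has $y_k\ge y_0$. Such a round is rising, so $x_k=\epsilon$ throughout.

For $\alpha=1$ the claim is immediate. For $\alpha<1$, let $j_k=(y_k-y_0)/\eta$ and $q_k=(Z_k-\theta)/(\alpha\eta)$. Then $q_0=0$ and $q_k=(1-\alpha)q_{k-1}-j_k$. By induction, $(j_k,q_k)$ cycles through

$$
\{0\}\times(-1,0],\quad\{-1\}\times(0,1],\quad\{0\}\times(0,1),\quad\{1\}\times(-1,0).
$$

No projection of $y$ occurs, because $\eta<y_0\le1/2$. The objective rounds are the first and fourth states, which proves the claim.

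In the remaining cases, $-4\delta\le\theta\le5\delta$. We use instance A with $g(w,\xi)=G(w)+\xi^0$.

**Case 3: $\sigma\sqrt\alpha\ge\kappa\Gamma$.** The estimate $Z_k$ is a convex combination of reports, so $Z_k\le5\delta+e_k$, where $e_k$ is the same combination of the noises. Its variance starts at $\sigma^2$ and follows the map $s\mapsto(1-\alpha)^2s+\alpha^2\sigma^2$. It therefore stays at least $\alpha\sigma^2/2$. By (6), $\mathbb P(|e_k|\le9\delta)\le13\kappa$, and Lemma 5 applies.

**Case 4: $\sigma\sqrt\alpha<\kappa\Gamma$.** We show that constraint rounds are rare. For the analysis, continue the run for $2K$ rounds. Put $Q_k=(Z_k-\theta)/\alpha$, so that $I_k=0$ exactly when $Q_k>0$. Then

$$
\begin{aligned}
y_{k+1}&=\Pi_{[0,1]}\bigl(y_k+\eta(1-11I_k)\bigr),\\
Q_{k+1}&=(1-\alpha)Q_k+a_{k+1}-y_{k+1}+\sigma\chi_{k+1}.
\end{aligned} \tag{7}
$$

Here the $\chi_k$ are independent standard Gaussians. The term $a_{k+1}=\epsilon x_{k+1}+|u_{k+1}|-\theta\in[-5\delta,9\delta]$ is determined by round $k$. By (6), the event $Q_0\le0$ has probability at least $0.4$. We condition on it.

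*Step 1: $y_k$ is usually much smaller than $\Gamma$.* Let $Y_k=\min\{y_k,\Gamma\}$ and $\omega=\sigma^2/(\kappa\Gamma)\ge4\Gamma$. Define

$$
\psi(q)=\int_{-\infty}^q\Pi_{[0,1]}(1+t/\omega)\,dt,\qquad h(y)=\int_0^y\Pi_{[0,\Gamma]}(t)\,dt.
$$

The function $\psi$ is convex, nondecreasing, $1$-Lipschitz and $(1/\omega)$-smooth, with $\psi(0)=\omega/2$. Convexity gives $\psi((1-\alpha)q)\le\psi(q)+\alpha\omega/2$. Also, $\psi'\ge3/4$ on $[-\Gamma,\infty)$ and $y_{k+1}\ge Y_k-10\eta$. Therefore (7) gives

$$
\mathbb E_k\psi(Q_{k+1})\le\psi(Q_k)-\tfrac34(1-I_k)Y_k+\frac{\alpha\omega}2+\frac{\sigma^2}{2\omega}+9\delta+10\eta.
$$

The function $h$ is $1$-smooth and projection onto $[0,1]$ does not increase it, so

$$
h(y_{k+1})\le h(y_k)+\eta(1-11I_k)Y_k+50\eta^2.
$$

For small $\kappa$, the potential $\Phi_k=2\psi(Q_k)+h(y_k)/\eta\ge0$ thus satisfies

$$
\mathbb E_k\Phi_{k+1}\le\Phi_k-Y_k/2+3\kappa\Gamma.
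$$

By (4) and (6), $\Phi_0\le\omega=\Gamma^2/(\kappa\eta)\le\kappa\Gamma K$. Summing yields

$$
\sum_{k<2K}\mathbb EY_k\le14\kappa\Gamma K. \tag{8}
$$

*Step 2: a constraint round often leads to a large $y$.* Let $m=\lceil\Gamma/\eta\rceil\le2\sigma^2/\Gamma^2$. Then $3m\le K$ and $\alpha m\le2\kappa^2$, so $(1-\alpha)^m\ge1/2$. Fix $k<K$ and define

$$
W_j=\sigma\sum_{i=1}^j(1-\alpha)^{j-i}\chi_{k+i},\qquad B_k=\{W_j>6\sigma\sqrt m\ \text{ for all } m\le j\le2m\}.
$$

The event $B_k$ is independent of rounds $0,\dots,k$. Its probability is at least an absolute constant $p_0>0$ that does not depend on $\kappa$. Indeed, $\operatorname{Var}W_m\ge\sigma^2m/4$, so $W_m\ge20\sigma\sqrt m$ with probability bounded below. Independently, $(1-\alpha)^{-i}W_{m+i}-W_m$, for $0\le i\le m$, is a martingale with variance at most $4\sigma^2m$. By Kolmogorov's inequality, it stays above $-4\sigma\sqrt m$ with probability at least $3/4$. These two events imply $B_k$.

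Suppose $Q_k>0$ and $B_k$ holds. Then $y_{k+j}\ge\Gamma$ for some $1\le j\le2m$. Otherwise (7) would give $Q_{k+j}\ge W_j-4m\Gamma>0$ for $m\le j\le2m$, and these constraint steps would raise $y_{k+2m}$ to at least $\Gamma$.

Since $y$ falls by at most $10\eta$ per round, it then stays at least $\Gamma/2$ for at least $m/40$ rounds. Hence $\sum_{j=1}^{3m}Y_{k+j}\ge m\Gamma/80$.

Take expectations, sum over $k<K$, and use (8):

$$
\frac{p_0m\Gamma}{80}\sum_{k<K}\mathbb P(I_k=0)\le3m\cdot14\kappa\Gamma K.
$$

For small $\kappa$, the expected number of constraint rounds is at most $N/100$. So $|\mathcal A|\ge N/2$ with conditional probability at least $0.98$, and with unconditional probability at least $1/4$. This completes the proofs of Theorems 1 and 5. ∎

### A.3 Random Thresholds: Theorem 2

Write $G_k=G(w_k)$, $\nu_k=\widehat G_k-G_k$ and $\omega=\sqrt{VK}$, and let $\mathcal B$ be the set of constraint rounds. The choice of $\alpha_k$ gives $(k+1)Z_k=Q_k:=\sum_{j\le k}\widehat G_j$. Given the reports, round $k$ is a constraint round with probability $p_k=p(Q_k)$, where $p(q)=\Pi_{[0,1]}(q/\omega)$.

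The function $\Psi(q)=\int_0^qp$ is convex and at least $\max\{0,q\}-\omega$. With $Q_{-1}=0$, summing $\Psi(Q_k)-\Psi(Q_{k-1})\le p_k\widehat G_k$ gives

$$
\sum_kp_k\widehat G_k\ge\max\Bigl\{0,\sum_k\widehat G_k\Bigr\}-\omega.
$$

The number $\widetilde p_k=p(Q_{k-1}+G_k)$ is determined before the reports of round $k$, and $p_k\nu_k\le\widetilde p_k\nu_k+\nu_k^2/\omega$.

Let $\ell=\log(2/\beta)\le K$ and $R=C\Lambda\sqrt{K\ell}$. The sums $\sum\nu_k$, $\sum\widetilde p_k\nu_k$ and $\sum(1-I_k-p_k)G_k$ are martingales with conditionally sub-Gaussian increments of scale $C\Lambda$. Apply the Azuma bound to them, together with the exponential-moment bound $\sum\nu_k^2\le CV(K+\ell)$. With probability at least $1-\beta/2$,

$$
\sum_{k\in\mathcal B}G_k\ge\max\Bigl\{0,\sum_kG_k\Bigr\}-R. \tag{9}
$$

Let $h_k$ be the update direction. For every fixed $w\in\mathcal X$, nonexpansiveness gives

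$$
\sum_k\langle h_k,w_k-w\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_k\|h_k\|^2.
$$

Given the past and $I_k$, the vector $h_k$ has scale $C(L+\sigma_{\rm g})$. Its mean is a subgradient of $F$ if $I_k=1$, and of $G$ otherwise. By convexity and the same concentration bounds, with probability at least $1-\beta/2$,

$$
\sum_{k\in\mathcal A}\bigl(F(w_k)-F(w)\bigr)+\sum_{k\in\mathcal B}\bigl(G_k-G(w)\bigr)\le R\qquad\text{for }w\in\{w^\star,w_{\rm feas}\}. \tag{10}
$$

Combining (9) and (10) yields

$$
\sum_{\mathcal A}G_k\le R,\qquad\sum_{\mathcal A}\bigl(F(w_k)-F^\star\bigr)\le2R,\qquad\sigma_{\rm s}|\mathcal B|-LD|\mathcal A|\le2R.
$$

The assumption on $K$ ensures $K\sigma_{\rm s}\ge4R$. The last inequality then gives $|\mathcal A|\ge K\sigma_{\rm s}/(2(LD+\sigma_{\rm s}))$. Divide the first two by $|\mathcal A|$ and apply Jensen's inequality. ∎

### A.4 Single Iterates: Theorem 3

Let $\delta=S^{-1/3}$. By Lemma 3 we may assume (4). Use Family I with $\epsilon=1$, $\phi=-x$, $x\in[-1,1]$ and $x_0=1$. Add standard Gaussian noise to the $x$-component of both subgradients, so that

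$$
x_{j+1}=\Pi_{[-1,1]}\bigl(x_j+\eta(2I_j-1)+\eta\zeta_j\bigr).
$$

Put $m=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ and $s=\frac19\sqrt{\eta/b}$. By (4), $s\ge cS^{-1/3}$. By Lemma 1, it suffices to prove $\mathbb P(|x_\tau|<s/2)\le1/2$.

Let $\mathcal G$ be the event that every sum of at most $m$ consecutive terms $\eta\zeta_j$ has absolute value at most $1/8$. For large $S$,

$$
\mathbb P(\mathcal G^c)\le2K^2e^{-1/(32\eta)}\le0.01.
$$

Define $E_k=\mathcal G\cap\{\tau=k,\ |x_k|<s/2\}$. A step that ends in the interior involves no projection. Induction forward and backward from $k$ therefore shows that, on $E_k$, $|x_j|\le1/2$ whenever $|j-k|\le m$. In particular, $E_k$ is empty unless $k>m$.

**A shift that the reports cannot see.** Fix $k>m$ and let $\Delta_j=s\max\{0,1-|j-k|/m\}$. Define a deterministic shift $v$ of the Gaussian noise vector as follows.

- Add $(\Delta_{j+1}-\Delta_j)/\eta$ to $\zeta_j$.
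- From each sample $(\xi^0,\xi^1)$ of round $j\ge1$, subtract the solution $(\mu^0,\mu^1)$ of $\mu^0+\mu^1u_j=\Delta_j$ and $\mu^0+\mu^1u_{j-1}=\Delta_{j-1}$.

Since $\{u_j,u_{j-1}\}=\{0,-\eta\}$, we have $|\mu^0|\le s$ and $|\mu^1|\le8s$. Each $\zeta_j$ moves by at most $8s$. Each kind of shift affects at most $2m$ rounds, so

$$
\|v\|^2\le2m(64+65b)s^2\le1.
$$

Apply $\pm v$ to an outcome in $E_k$. By induction on $j$, the coordinate $x_j$ becomes $x_j\pm\Delta_j$, while every report and every switch is unchanged. Projection does not interfere, because $|x_j|\le1/2$ wherever $\Delta_j\ne0$. Hence $\tau$ still equals $k$, and $x_k$ has moved by $\pm s$.

The sets $E_k$, $E_k+v$ and $E_k-v$ are therefore disjoint subsets of $\{\tau=k\}$. The standard Gaussian density $\varphi$ satisfies $\varphi(t+v)+\varphi(t-v)\ge2e^{-\|v\|^2/2}\varphi(t)$. Thus

$$
\mathbb P(\tau=k)\ge(1+2e^{-1/2})\,\mathbb P(E_k).
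$$

Summing over $k$ gives $\mathbb P(|x_\tau|<s/2)\le0.46+0.01$. ∎

### A.5 Report-Driven Methods: Theorem 4

Let $\epsilon=c_0S^{-1/6}$ for a small absolute constant $c_0$. Use Family I with the chain, started at the origin, and take

$$
x\in[-16\epsilon,16\epsilon],\qquad\phi(x)=-2\epsilon x-x^2/32.
$$

Add $-\epsilon\zeta_k$ to the $x$-component of the objective subgradient, with $\zeta_k$ uniform on $[-1,1]$. Then

$$
x_{k+1}=\Pi\Bigl((1+\eta_k/16)\,x_k+\epsilon\,(2\eta_k-\gamma_k+\eta_k\zeta_k)\Bigr). \tag{11}
$$

In particular,

$$
x_{k+1}-x_k\le4\epsilon\eta_k,\qquad|x_{k+1}-x_k|\le4\epsilon(\eta_k+\gamma_k)\le8\epsilon|u_{k+1}-u_k|. \tag{12}
$$

The last inequality holds because $|u_{k+1}-u_k|\ge\min\{1,\eta_k+\gamma_k\}$.

**Step 1: reaching an endpoint is costly.** Let $t_k=\sum_{j<k}\eta_j$ and $T=t_K$. Define $X(t)=x_k$ for $t\in[t_k,t_{k+1})$. Divide time into blocks $[i\ell,(i+1)\ell)$, where $\ell=6+64\log(16S)$.

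For a block inside $[0,T]$, let $p_i$ be the first index with $t_k\ge i\ell+1$, and $q_i$ the first with $t_k\ge(i+1)\ell-2$. Call the block *held* if $|x_k|<16\epsilon$ for all $p_i\le k\le q_i$.

If the block is not held, some such $k$ has $|x_k|=16\epsilon$, and $[t_k-1,t_k+1)$ lies in the block. Using (12) and $\eta_j\le1$:

- if $x_k=16\epsilon$, then $X\ge8\epsilon$ on $[t_k-1,t_k)$;
- if $x_k=-16\epsilon$, then $X\le-8\epsilon$ on $[t_k,t_k+1)$.

So a block that is not held contains a unit of time during which $|X|\ge8\epsilon$.

Let $J$ be the number of blocks inside $[T/2,T]$. If $T>1/(6\epsilon^2)$ and $S$ is large, then $J\ge T/(3\ell)$. Let $E$ be the event that $T>1/(6\epsilon^2)$ and at least half of these $J$ blocks are held.

The theorem's conclusion holds outside $E$. If $T\le1/(6\epsilon^2)$, it follows from Lemma 2. Otherwise, Lemma 1 gives $\sum_{k\ge k_0}\eta_k\operatorname{stat}(w_k)\ge c\epsilon T/\ell$ whenever $t_{k_0}\le T/2$. It remains to show $\mathbb P(E)\le1/10$.

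**Step 2: without information, blocks are rarely held.** Let $\mathbb P_0$ be the law of the run when the term $\epsilon x$ is removed from every report and everything else is unchanged. The coordinates $y_k,u_k$ are functions of the earlier step sizes. Under $\mathbb P_0$, the entire sequence of step sizes is therefore independent of $(\zeta_k)$. Condition on that sequence, which fixes $T$, $J$ and all $p_i,q_i$.

In block $i$, the rounds $j\ge p_i$ with $t_j<i\ell+3$ have total objective step at least $1$. There are at most $S$ rounds, so one of them has $\eta_j\ge1/S$. It also satisfies $t_{q_i}-t_{j+1}\ge\ell-6$.

Run (11) without projection from $x_{p_i}$. The value at index $q_i$ is affine in $\zeta_j$, with slope

$$
\epsilon\eta_j\prod_{j<k<q_i}(1+\eta_k/16)\ \ge\ \frac\epsilon S\,e^{(\ell-6)/32}=256\,\epsilon S.
$$

If the block is held, this value equals $x_{q_i}$ and lies in an interval of length $32\epsilon$. Given all the other noises before round $q_i$, that has probability at most $1/(16S)$.

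Applying this bound to successive blocks, any $m$ specified blocks are all held with probability at most $(16S)^{-m}$. By a union bound, at least $J/2$ blocks are held with probability at most $2^J(16S)^{-J/2}\le S^{-J/2}$. On $E$ we have $J\ge1/(18\ell\epsilon^2)$, so

$$
\log\frac1{\mathbb P_0(E)}\ge\frac{c}{\epsilon^2}. \tag{13}
$$

**Step 3: the reports carry little information.** Condition on the seed and on all earlier reports and gradient noises. A pair of reports under $\mathbb P$ is obtained from one under $\mathbb P_0$ by shifting $(\xi^0,\xi^1)$ by a vector $\mu$ with

$$
\mu^0+\mu^1u_k=\epsilon x_k,\qquad\mu^0+\mu^1u_{k-1}=\epsilon x_{k-1}.
$$

If $k=0$ or $u_k=u_{k-1}$, take $\mu^1=0$. In the second case $x_k=x_{k-1}$ by (12). In all cases, (12) gives $|\mu^1|\le8\epsilon^2$ and $|\mu^0|\le24\epsilon^2$.

Each sample thus contributes at most $\|\mu\|^2/2\le320\epsilon^4$ to the relative entropy. The seed and the gradient noises have the same conditional laws under both measures. There are at most $S$ samples, however the batches are chosen, so the chain rule gives

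$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le320\,S\epsilon^4.
$$

Data processing applied to $\mathbf 1_E$ gives $\mathbb P(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. With (13),

$$
\mathbb P(E)\le C(S\epsilon^6+\epsilon^2)\le C(c_0^6+c_0^2).
$$

The constant $C$ does not depend on $c_0$, so this is at most $1/10$ for small $c_0$. ∎

## B Related works

**Upper bounds.** Lan and Zhou (2020) analyze stochastic switching for convex problems, and Huang and Lin (2023) obtain $\widetilde{\mathcal O}(\epsilon^{-8})$ for weakly convex objectives. Luo et al. (2026) introduce recursive constraint estimators into convex switching. Upadhyay et al. (2026), whose protocol and error measures we use, treat the federated and weakly convex cases.

The updates of Liu and Xu (2025) and Yang et al. (2026) are report-driven when specialized to one constraint and projected onto $\mathcal X$. The proximal-point method of Boob et al. (2023) is not.

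**Lower bounds.** Abronin et al. (2026) prove bounds of order $\epsilon^{-2}$ for convex problems with stochastic constraints. Li and Pan (2026) prove the order $\epsilon^{-4}$ for unconstrained weakly convex problems. Those results cover more algorithms than ours and have smaller exponents. The minimax bounds of Wu et al. (2026) allow dual variables of arbitrary dimension, whereas (1) has a single multiplier. We know of no earlier lower bound matching the exponents of recursive constraint tracking.

**Techniques.** The principle that stabilizing an unstable system requires a positive information rate comes from control theory (Tatikonda and Mitter, 2004; Nair and Evans, 2004; Braslavsky et al., 2007). Theorem 4 applies it to a KKT point and combines it with a zero-chain in the sense of Carmon et al. (2020). The precision recursion in Appendix A.2.1 is that of the scalar Kalman filter, and Appendix A.4 uses a finite-dimensional Cameron–Martin shift. Theorem 2 combines the perturbed-leader argument of Kalai and Vempala (2005) with the sampled primal–dual scheme of Clarkson et al. (2012).
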